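# Proving asymptotic normality for (weighted) dynamic treatment effects by residual products

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bodory, Huber, and Lafférs (2022) show that a cross-fitted doubly robust estimator of the mean outcome under two sequential treatments is $\sqrt n$-consistent and asymptotically normal. We give a proof of about one page under the original assumptions. The score is rewritten as the unobserved potential outcome plus, for each period, a treatment residual times an outcome residual. The elementary rule for a difference of two products then bounds both the bias and the variance caused by the plug-in estimates. The proof needs no verification of Neyman orthogonality, no mixed-bias lemma, and no recursion over periods. It extends to uniformly valid inference and to the weighted estimator for subgroups, whose asymptotic variance we correct.

## 1 Introduction

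Treatments are often assigned in stages. A job seeker may be offered a second course depending on how the first one went, and a patient's second therapy may depend on the response to the first. Evaluating such sequences requires controlling for covariates that change over time and react to earlier treatments. When these covariates are numerous, it is attractive to control for them by machine learning. Bodory, Huber, and Lafférs (2022), henceforth BHL, show that conventional $\sqrt n$-inference remains possible in this case. They verify the conditions of the double machine learning theorem of Chernozhukov et al. (2018), which involves a first Gateaux derivative, a second derivative with ten terms, and separate moment and continuity bounds. (All statements about BHL refer to the arXiv version.)

This paper proves their main result, Theorem 1, directly. The idea is to keep the potential outcome $Y^*$ in the calculation rather than eliminating it at the identification stage. For any values of the plug-in parameters, true or estimated, the score equals

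$$Y^*+U_1V_1+U_2V_2,$$

where $U_t$ is a treatment residual and $V_t$ is a residual of $Y^*$. The identifying assumptions make the two factors independent given the history in period $t$. When the true score is subtracted from the estimated one, $Y^*$ drops out. Only two kinds of terms remain, and their means and second moments can be bounded factor by factor.

The argument also shows that several conditions in BHL are not needed. Furthermore, it covers their weighted estimator, because membership in a subgroup merely adds a third product. The variance we obtain for that estimator differs from the one in their Theorem 2, which treats the population share of the subgroup as known.

Identification under sequential conditional independence is due to Robins (1986). The score goes back to Robins, Rotnitzky, and Zhao (1994) and Robins (2000), see also Bang and Robins (2005). Writing a doubly robust score as a full-data term plus products of residuals is a classical way of explaining its double robustness, see Lunceford and Davidian (2004) for one period and Tsiatis (2006, Chapter 10) and Tsiatis, Davidian, and Cao (2011) for several. We borrow that identity. We also borrow the usual conditioning argument for cross-fitting, see Zheng and van der Laan (2011), Chernozhukov et al. (2018), and Kennedy (2022).

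The shortest existing routes to asymptotic normality that we know of start from an exact formula for the bias of the score. Such formulas are given by Luedtke et al. (2017, Lemma 1), Rotnitzky, Robins, and Babino (2017), and Díaz et al. (2023, Lemma 1). Closest to this paper are the general doubly robust theory in Bradic, Ji, and Zhang (2024), which already needs only one product rate per period, and Chernozhukov, Newey, Singh, and Syrgkanis (2026, Lemma 1 and Corollary 1). Related limit theorems appear in Kallus and Uehara (2020) and Meza and Singh (2021). Several of these studies cover more general parameters than ours.

These arguments work with observable quantities. The terms of adjacent periods then cancel only after taking expectations, so the bias formula is a lemma in its own right. Since that formula concerns only a mean, the mean-square convergence of the score requires a second calculation. In our proof the periods separate before any expectation is taken, and the single line (A.4) replaces both calculations. This use of the classical identity, which we have not seen elsewhere, is our contribution.

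Section 2 sets up the problem and presents the product form of the score. Section 3 describes the estimator and states the main theorem. Section 4 turns to subgroups, and Section 5 summarizes. All proofs are in Appendix A.

## 2 Definition of the counterfactual and identification

We observe baseline covariates $X_0$, a first treatment $D_1$, intermediate covariates $X_1$, a second treatment $D_2$, and an outcome $Y_2$. The treatments take values in $\{0,1,\dots,Q\}$, and $D_1$ may affect $X_1$. Write $\underline D_2=(D_1,D_2)$ and $\underline X_1=(X_0,X_1)$.

Fix a sequence $\underline d_2=(d_1,d_2)$ and let $Y^*=Y_2(\underline d_2)$ be its potential outcome. As in BHL, the stable unit treatment value assumption (SUTVA) is maintained, so that $Y_2=Y^*$ whenever $\underline D_2=\underline d_2$. The parameter of interest is the counterfactual $\Psi_0=E[Y^*]$, and dynamic treatment effects are differences of two such means. For $t=1,2$, define the histories, treatment indicators, and propensity scores by

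$$H_1=X_0,\qquad H_2=(D_1,\underline X_1),\qquad A_t=I\{D_t=d_t\},\qquad p_t=\Pr(A_t=1\mid H_t).$$

The assumptions below are those of BHL, who impose them for every sequence $\underline d_2$.

**Assumption 1 (conditional independence in period 1):** $Y^*\perp D_1\mid H_1$.

**Assumption 2 (conditional independence in period 2):** $Y^*\perp D_2\mid H_2$.

**Assumption 3 (common support):** $p_1>0$ and $p_2>0$.

The conditional mean outcome and its nested version are

$$\mu^{Y_2}(\underline D_2,\underline X_1)=E[Y_2\mid \underline D_2,\underline X_1],\qquad \nu^{Y_2}(\underline d_2,X_0)=E[\mu^{Y_2}(\underline d_2,\underline X_1)\mid D_1=d_1,X_0].$$

With the abbreviations $\mu=\mu^{Y_2}(\underline d_2,\underline X_1)$ and $\nu=\nu^{Y_2}(\underline d_2,X_0)$, the score is

$$\psi=\frac{A_1A_2\,(Y_2-\mu)}{p_1p_2}+\frac{A_1\,(\mu-\nu)}{p_1}+\nu. \tag{1}$$

Expression (1) is used for computation. For the analysis, we introduce the residuals

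$$U_1=\frac{A_1-p_1}{p_1},\qquad V_1=Y^*-\nu,\qquad U_2=\frac{A_2-p_2}{p_1p_2},\qquad V_2=A_1(Y^*-\mu),$$

in terms of which

$$\psi=Y^*+U_1V_1+U_2V_2. \tag{2}$$

Appendix A.1 checks (2) and shows that both products have mean zero. This gives the identification result $E[\psi]=\Psi_0$.

## 3 Estimation of the counterfactual by cross-fitting

The data are $n$ independent copies $W_i$ of $W=(Y_2,D_1,D_2,X_0,X_1)$, drawn under a law $P$ from a class $\mathcal P$. The number of folds $K\ge2$ is fixed and, as in BHL, divides $n$.

**Algorithm 1: Estimation of $\Psi_0$**

1. Partition $\{1,\dots,n\}$ at random into folds $I_1,\dots,I_K$ of equal size.
2. For each $k$, fit $\hat p_1,\hat p_2,\hat\mu^{Y_2},\hat\nu^{Y_2}$ using only observations outside $I_k$.
3. For $i\in I_k$, obtain $\hat\psi_i$ by evaluating (1) at $W_i$ with these fitted functions.
4. Report $\hat\Psi=n^{-1}\sum_{i=1}^n\hat\psi_i$.

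In step 2, BHL fit the two outcome models on separate parts of the training data. This is permitted but not required here.

Let $\|Z\|_r=(E|Z|^r)^{1/r}$. Norms involving fitted functions are taken over a new draw of $W$, holding the functions fixed. The estimation errors are measured by

$$a_t=\|\hat p_t-p_t\|_2,\qquad b_1=\big\|(\hat\nu^{Y_2}-\nu^{Y_2})(\underline D_2,X_0)\big\|_2,\qquad b_2=\big\|(\hat\mu^{Y_2}-\mu^{Y_2})(\underline D_2,\underline X_1)\big\|_2.$$

Let $c,C,\epsilon>0$ and $q>2$ be constants, and let $\delta_n$ and $\Delta_n$ be positive sequences tending to zero.

**Assumption 4 (moments, overlap, and accuracy of the plug-in estimates):** For every $P\in\mathcal P$ and $t=1,2$:

(a) $\|Y_2\|_q\le C$, and $E[Y_2^2\mid\underline D_2=\underline d_2,\underline X_1]\le C^2$ almost surely.

(b) $\epsilon\le p_t\le1-\epsilon$ almost surely.

(c) $\|Y_2-\mu\|_2\ge c$.

(d) For each fold, the following hold jointly with probability at least $1-\Delta_n$. The four estimation errors have $L^q$ norm at most $C$, the fitted propensity scores satisfy $\epsilon\le\hat p_t\le1-\epsilon$ almost surely, and

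$$\max(a_1,a_2,b_1,b_2)\le\delta_n,\qquad \max(a_1b_1,\;a_2b_2,\;a_1b_2)\le\delta_n n^{-1/2}.$$

The first statement below is Theorem 1 of BHL. The second is an explicit comparison with the average of the true scores $\psi_i=\psi(W_i)$.

**Theorem 1**

*Under Assumptions 1–4, the estimator of Algorithm 1 satisfies*

$$\sqrt n\,(\hat\Psi-\Psi_0)\xrightarrow{d}N(0,\sigma^2),\qquad \sigma^2=E[(\psi-\Psi_0)^2].$$

*Moreover, for all $n$, all $x>0$, and all $P\in\mathcal P$,*

$$\Pr\Big(\sqrt n\,\Big|\hat\Psi-\frac1n\sum_{i=1}^n\psi_i\Big|>x\Big)\le K\Delta_n+\Big(\frac{4K(C+1)\,\delta_n}{\epsilon^3x}\Big)^2. \tag{3}$$

Appendix A.1 contains the proof. It does not use condition (c), the $L^q$ bounds, the upper bounds $1-\epsilon$, or the rate for the cross-period product $a_1b_2$. Applying (3) to two sequences and subtracting also gives the asymptotic normality of the estimated treatment effect.

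The general theory invoked by BHL delivers uniformity over $\mathcal P$ and consistent standard errors as well. Both are retained here. Let $\hat\sigma^2=n^{-1}\sum_i(\hat\psi_i-\hat\Psi)^2$, and let $Z$ be standard normal with distribution function $\Phi$.

**Corollary 1**

*Under Assumptions 1–4, the following hold.*

*(i) For every bounded continuous $h$, $\;E[h(\sqrt n(\hat\Psi-\Psi_0))]-E[h(\sigma Z)]\to0$ uniformly over $\mathcal P$.*

*(ii) $\hat\sigma-\sigma\to0$ in probability, uniformly over $\mathcal P$.*

*(iii) Uniformly over any subclass of $\mathcal P$ on which $\sigma$ is bounded away from zero,*

$$\sup_x\big|\Pr\big(\sqrt n(\hat\Psi-\Psi_0)/\hat\sigma\le x\big)-\Phi(x)\big|\to0,$$

*and likewise with $\sigma$ in place of $\hat\sigma$.*

*(iv) $\sigma\ge\|A_1A_2(Y_2-\mu)\|_2$.*

The proof is in Appendix A.2. If condition (c) is understood to concern the units that follow $\underline d_2$, in the sense that $\|A_1A_2(Y_2-\mu)\|_2\ge c$, then (iv) makes (iii) valid on all of $\mathcal P$. Read literally, (c) does not imply $\sigma>0$. For instance, take no covariates, two independent fair coins as treatments, and $Y_2(\underline d_2)=d_1+d_2$. Then (c) holds with $c^2=1/2$, but $\psi$ is constant. Theorem 1 includes this case, with $N(0,0)$ denoting the point mass at zero.

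## 4 Extension to weighted dynamic treatment effects

Let $W$ now also contain a binary subgroup indicator $S$ with $S\perp Y^*\mid X_0$ and $\pi=\Pr(S=1)>0$. Write $g=\Pr(S=1\mid X_0)$. To estimate $\Psi_0^S=E[Y^*\mid S=1]$, BHL use the score and the estimator

$$\phi=g\,(\psi-\nu)+S\nu,\qquad \hat\Psi^S=\frac{\sum_{i}\hat\phi_i}{\sum_{i}S_i}. \tag{4}$$

Here $\hat\phi_i$ is cross-fitted as in Algorithm 1, with an additional plug-in estimate $\hat g$. Let $a_0=\|\hat g-g\|_2$. The next condition is a weaker form of their Assumption 5, as it places no rate on $a_0b_2$.

**Assumption 5 (accuracy of the estimated weights):** Assumption 4 holds, and the event in (d) also includes $0\le\hat g\le1$, $\;a_0\le\delta_n$, and $a_0b_1\le\delta_nn^{-1/2}$.

**Theorem 2**

*Under Assumptions 1–3 and 5,*

$$\sqrt n\,(\hat\Psi^S-\Psi_0^S)\xrightarrow{d}N\big(0,\;E[(\phi-S\Psi_0^S)^2]/\pi^2\big).$$

*If the denominator in (4) is replaced by $n\pi$, the limit is instead $N\big(0,\,E[(\phi/\pi-\Psi_0^S)^2]\big)$.*

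Appendix A.3 gives the proof. BHL state the second variance for the estimator (4), which cannot be right in general. Adding a constant $\kappa$ to all outcomes and to the true and fitted outcome models turns $\phi$ into $\phi+\kappa S$ and leaves $\hat\Psi^S-\Psi_0^S$ unchanged. The first variance is unchanged as well, whereas the second grows like $\kappa^2(1-\pi)/\pi$ when $\pi<1$.

## 5 Conclusion

We proved the asymptotic normality of double machine learning for two sequential treatments by centering the score at the potential outcome. Each period then contributes one product of conditionally independent residuals, and one expansion of these products controls both bias and variance. The same bounds gave uniformly valid inference and, with one more product, the limit distribution of the weighted estimator.

## References

Bang, H., and J. M. Robins (2005): "Doubly robust estimation in missing data and causal inference models," *Biometrics*, 61, 962–972.

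Bodory, H., M. Huber, and L. Lafférs (2022): "Evaluating (weighted) dynamic treatment effects by double machine learning," *Econometrics Journal*, 25, 628–648. arXiv:2012.00370.

Bradic, J., W. Ji, and Y. Zhang (2024): "High-dimensional inference for dynamic treatment effects," *Annals of Statistics*, 52. arXiv:2110.04924.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/debiased machine learning for treatment and structural parameters," *Econometrics Journal*, 21, C1–C68.

Chernozhukov, V., W. K. Newey, R. Singh, and V. Syrgkanis (2026): "Automatic debiased machine learning for dynamic treatment effects and general nested functionals," arXiv:2203.13887, draft of July 2026 (first draft 2022).

Díaz, I., N. Williams, K. L. Hoffman, and E. J. Schenck (2023): "Nonparametric causal effects based on longitudinal modified treatment policies," *Journal of the American Statistical Association*, 118. arXiv:2006.01366.

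Kallus, N., and M. Uehara (2020): "Double reinforcement learning for efficient off-policy evaluation in Markov decision processes," *Journal of Machine Learning Research*, 21. arXiv:1908.08526.

Kennedy, E. H. (2022): "Semiparametric doubly robust targeted double machine learning: a review," arXiv:2203.06469.

Luedtke, A. R., O. Sofrygin, M. J. van der Laan, and M. Carone (2017): "Sequential double robustness in right-censored longitudinal models," arXiv:1705.02459.

Lunceford, J. K., and M. Davidian (2004): "Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study," *Statistics in Medicine*, 23, 2937–2960.

Meza, I., and R. Singh (2021): "Nested nonparametric instrumental variable regression," arXiv:2112.14249.

Robins, J. M. (1986): "A new approach to causal inference in mortality studies with a sustained exposure period," *Mathematical Modelling*, 7, 1393–1512.

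Robins, J. M. (2000): "Robust estimation in sequentially ignorable missing data and causal inference models," *Proceedings of the American Statistical Association, Section on Bayesian Statistical Science 1999*, 6–10.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994): "Estimation of regression coefficients when some regressors are not always observed," *Journal of the American Statistical Association*, 89, 846–866.

Rotnitzky, A., J. Robins, and L. Babino (2017): "On the multiply robust estimation of the mean of the g-functional," arXiv:1705.08582.

Tsiatis, A. A. (2006): *Semiparametric Theory and Missing Data*. Springer.

Tsiatis, A. A., M. Davidian, and W. Cao (2011): "Improved doubly robust estimation when data are monotonely coarsened, with application to longitudinal studies with dropout," *Biometrics*, 67, 536–545.

Zheng, W., and M. J. van der Laan (2011): "Cross-validated targeted minimum-loss-based estimation," in *Targeted Learning*, ed. by M. J. van der Laan and S. Rose. Springer.

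# Appendices

## A Proofs

### A.1 Proof of Theorem 1

**Product form:** In (1), substitute

$$A_1A_2(Y_2-\mu)=A_2V_2,\qquad A_1(\mu-\nu)=A_1V_1-V_2,\qquad \nu=Y^*-V_1,$$

where the first equality is SUTVA. Collecting the coefficients of $V_1$ and $V_2$ gives (2). No property of $p_1,p_2,\mu,\nu$ was used. Hence also $\hat\psi=Y^*+\hat U_1\hat V_1+\hat U_2\hat V_2$, where hats indicate that fitted functions replace the true ones.

**Moment condition:** By Assumption 2, the law of $Y^*$ given $(H_2,A_2)$ does not depend on $A_2$, so by Assumption 3 it can be computed at $A_2=1$. On $\{A_1=1\}$ it is therefore the law of $Y_2$ given $\underline D_2=\underline d_2$ and $\underline X_1$. This law has mean $\mu$ and, by Assumption 4(a), second moment at most $C^2$. Averaging over $X_1$ shows that the law of $Y^*$ given $X_0$ and $A_1=1$ has mean $\nu$ and second moment at most $C^2$. By Assumption 1, this is also its law given $(H_1,A_1)$. Since $V_2=0$ on $\{A_1=0\}$, we obtain for $t=1,2$

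$$E[V_t\mid H_t,A_t]=0,\qquad E[V_t^2\mid H_t,A_t]\le C^2, \tag{A.1}$$

as well as $\|Y^*\|_2\le C$. As $U_t$ is a bounded function of $(H_t,A_t)$, (2) gives $E[\psi]=\Psi_0$ and $\sigma^2<\infty$.

**Bounds for the factors:** Fix fitted functions that satisfy the inequalities of Assumption 4(d). Then

$$|\hat U_t|\le\epsilon^{-2},\qquad \big\|E[\hat U_t\mid H_t]\big\|_2\le\epsilon^{-2}a_t,\qquad \|\hat U_t-U_t\|_2\le\epsilon^{-3}(a_1+a_2). \tag{A.2}$$

The first bound holds because $|A_t-\hat p_t|\le1$, and the second because $E[A_t\mid H_t]=p_t$. The third holds because $U_t$ is $\epsilon^{-3}$-Lipschitz in each of $p_1,p_2\in[\epsilon,1]$.

The differences $\hat V_1-V_1=\nu-\hat\nu$ and $\hat V_2-V_2=A_1(\mu-\hat\mu)$ are functions of $H_1$ and $H_2$, respectively. By Assumption 4(b), $E[A_1A_2\mid H_2]\ge\epsilon A_1$ and hence $E[A_1A_2\mid H_1]\ge\epsilon^2$. Therefore

$$\epsilon^2\,\|\hat V_t-V_t\|_2^2\le E\big[A_1A_2(\hat V_t-V_t)^2\big]\le b_t^2, \tag{A.3}$$

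where the last step uses that $\underline D_2=\underline d_2$ when $A_1A_2=1$.

**Bounds for the score:** Subtracting the two product forms yields

$$R:=\hat\psi-\psi=\sum_{t=1}^2\Big[(\hat U_t-U_t)\,V_t+\hat U_t\,(\hat V_t-V_t)\Big]. \tag{A.4}$$

Condition the first product on $(H_t,A_t)$. By (A.1), it has mean zero and $L^2$ norm at most $C\|\hat U_t-U_t\|_2$. For the mean of the second product, condition on $H_t$ and apply the Cauchy–Schwarz inequality. With (A.2) and (A.3), we get

$$\begin{aligned}
|E[R]|&\le\sum_t\big\|E[\hat U_t\mid H_t]\big\|_2\,\|\hat V_t-V_t\|_2\le\frac{a_1b_1+a_2b_2}{\epsilon^3}\le\frac{2\delta_n}{\epsilon^3\sqrt n},\\
\|R\|_2&\le\sum_t\Big[C\,\|\hat U_t-U_t\|_2+\epsilon^{-2}\|\hat V_t-V_t\|_2\Big]\le\frac{(4C+2)\,\delta_n}{\epsilon^3}.
\end{aligned} \tag{A.5}$$

**Cross-fitting:** Let $T_k=n^{-1/2}\sum_{i\in I_k}(\hat\psi_i-\psi_i)$. Given the partition and the functions fitted outside $I_k$, the $n/K$ summands are independent copies of $R$. On the event in Assumption 4(d), the conditional mean of $T_k^2$ is thus

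$$\frac{\operatorname{Var}(R)}{K}+\frac{n\,(E[R])^2}{K^2}\le\frac1K\Big(\frac{4(C+1)\,\delta_n}{\epsilon^3}\Big)^2.$$

By Markov's inequality, $\Pr(|T_k|>x/K)\le\Delta_n+K\big(4(C+1)\delta_n/(\epsilon^3x)\big)^2$. Summing over $k$ proves (3). Consequently,

$$\sqrt n\,(\hat\Psi-\Psi_0)=\frac1{\sqrt n}\sum_{i=1}^n(\psi_i-\Psi_0)+o_p(1),$$

and the central limit theorem for i.i.d. variables with finite variance completes the proof. $\square$

### A.2 Proof of Corollary 1

We use Lyapunov's central limit theorem and the weak law of large numbers for triangular arrays in the following form. Suppose that, for each $n$, the variables $\xi_{n1},\dots,\xi_{nn}$ are i.i.d. with mean zero, that $E[\xi_{n1}^2]\to s^2\ge0$, and that $\sup_n\|\xi_{n1}\|_q<\infty$ for some $q>2$. Then $n^{-1/2}\sum_i\xi_{ni}\xrightarrow{d}N(0,s^2)$ and $n^{-1}\sum_i\xi_{ni}^2\xrightarrow{p}s^2$.

**Uniformity:** Assumption 4(a) gives $|A_1\mu|\le C$ and $|\nu|\le C$, so (1) implies $\|\psi\|_q\le5C/\epsilon^2$. In particular, $\sigma$ is bounded on $\mathcal P$. By passing to subsequences, it suffices to prove (i)–(iii) along sequences $P_n\in\mathcal P$ for which $\sigma$ tends to some limit $s$. Along such a sequence, (3) and the central limit theorem for $\xi_{ni}=\psi_i-\Psi_0$ give $\sqrt n(\hat\Psi-\Psi_0)\xrightarrow{d}N(0,s^2)$. As $\sigma Z$ has the same limit, (i) follows.

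**Standard errors:** By the same two limit theorems, the sample standard deviation $\tilde\sigma$ of the $\psi_i$ (with divisor $n$) tends to $s$ in probability. The triangle inequality gives

$$(\hat\sigma-\tilde\sigma)^2\le\frac1n\sum_{i=1}^n(\hat\psi_i-\psi_i)^2.$$

The right side tends to zero in probability by (A.5) and Markov's inequality, applied conditionally in each fold as above. This proves (ii). If $s>0$, Slutsky's lemma gives (iii), since convergence to a continuous distribution function is uniform.

**Lower bound for $\sigma$:** The first term of (1) equals $A_2V_2/(p_1p_2)$ and has mean zero given $H_2$ by (A.1). The other two terms are functions of $H_2$ and hence uncorrelated with it. Thus $\sigma\ge\|A_2V_2/(p_1p_2)\|_2\ge\|A_2V_2\|_2$, which is (iv). $\square$

### A.3 Proof of Theorem 2

**Product form:** Inserting (2) and $\nu=Y^*-V_1$ into (4) gives

$$\phi=SY^*+\sum_{t=0}^2U_t'V_t,\qquad U_0'=g-S,\quad V_0=V_1,\quad U_1'=gU_1,\quad U_2'=gU_2.$$

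The same identity holds with hats.

**Moment condition:** Set $H_0=X_0$ and $A_0=S$. Since $S\perp Y^*\mid X_0$, (A.1) also holds for $t=0$. Each $U'_t$ is a bounded function of $(H_t,A_t)$, so $\phi$ is square integrable and $E[\phi]=E[SY^*]=\pi\Psi_0^S$.

**Bounds for the factors:** On the event in Assumption 5, we have for $t=0,1,2$

$$|\hat U_t'|\le\epsilon^{-2},\qquad\big\|E[\hat U_t'\mid H_t]\big\|_2\le\epsilon^{-2}a_t,\qquad\|\hat U_t'-U_t'\|_2\le\epsilon^{-3}(a_0+a_1+a_2).$$

For $t=0$, this follows from $|\hat g-S|\le1$ and $E[\hat U'_0\mid H_0]=\hat U'_0-U'_0=\hat g-g$. For $t=1,2$, it follows from (A.2), because $g$ and $\hat g$ are functions of $X_0$ with values in $[0,1]$ and $\hat U_t'-U_t'=(\hat g-g)\hat U_t+g(\hat U_t-U_t)$.

**Bounds for the score:** Expanding as in (A.4), now with three products, we obtain

$$|E[\hat\phi-\phi]|\le\frac{a_0b_1+a_1b_1+a_2b_2}{\epsilon^3}\le\frac{3\delta_n}{\epsilon^3\sqrt n},\qquad\|\hat\phi-\phi\|_2\le\frac{(9C+3)\,\delta_n}{\epsilon^3}.$$

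**Cross-fitting:** The last step of Appendix A.1 now gives $n^{-1/2}\sum_i(\hat\phi_i-\phi_i)=o_p(1)$. Therefore

$$\sqrt n\,(\hat\Psi^S-\Psi_0^S)=\frac{n^{-1/2}\sum_i(\phi_i-S_i\Psi_0^S)+o_p(1)}{n^{-1}\sum_iS_i}.$$

The summands in the numerator are i.i.d. with mean zero and finite variance, and the denominator tends to $\pi$ in probability. The central limit theorem and Slutsky's lemma give the first claim. With the denominator $n\pi$ in (4), the scaled estimation error is instead $n^{-1/2}\sum_i(\phi_i/\pi-\Psi_0^S)+o_p(1)$, which gives the second. $\square$
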